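# Boosting Exact Feasibility: Plug-in Classifiers That Meet Many Convex Constraints in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification with a convex objective and convex constraints on a $d$-dimensional confusion vector. We call a learner *exact* if it meets the constraints with no slack, on average over the training sample, for every distribution in the model. We show that exactness can be boosted. From any exact learner, even one that ignores the features, and any cost-sensitive routine, a polynomial-time reduction builds a new exact learner.

Suppose that the initial learner uses $O(1)$ observations and, under the true distribution, predicts every label with probability bounded below. Suppose also that the constraints have a margin $r$ of at least twice the routine's error $\rho$. With suitable parameters, the excess objective after $N$ observations is then $O((\rho+\sqrt{d/N})/r)$, plus a term of order $\mathrm{poly}(d,1/r)\log^2N/N$. In the worst case, no exact learner improves the leading term by more than a factor $\sqrt{\log N}$. For equality constraints, a finite instance space and a convex model, we also characterize when exact learners can approach every feasible classifier, provided some feasible classifier has full support.

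## 1 Introduction

Many classifiers must obey requirements such as equalized odds, demographic parity or matching class proportions. Tavker, Ramaswamy and Narasimhan [1] express such requirements through a confusion vector and solve the resulting problem with a sequence of plug-in classifiers. Their algorithm is consistent, but its output need not be feasible at any finite sample size. The bound on its violation involves the error of a class probability model, which the user does not know. An inequality can be tightened to leave room for such errors. An equality cannot.

We ask whether the violation can be removed altogether, and at what cost. In general it cannot be removed for every training sample (Section 2). We therefore adopt the standard of conformal prediction: the constraints must hold for a new example, with probabilities taken over that example and the training sample. For equalized odds, this says that $\mathbf P(\widehat Y=j\mid Y=y,A=a)$ does not depend on $a$, with no error term. We call such a learner *exact*.

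Exact learners that ignore the features are often easy to find. A uniform guess satisfies every parity constraint, and copying the label of a training example matches the class proportions. Our main result turns such a learner into an accurate one without losing exactness.

**Contributions.**

1. We give a polynomial-time reduction that preserves exactness for arbitrary convex constraints, however poor the plug-in model is. It needs no fixed feasible classifier and no strictly safe one (Section 3).
2. Under a positivity and a margin assumption, we bound its excess objective. One consequence is exact multiclass equalized odds for any number of overlapping, hidden groups, with consistency under a linear independence condition (Section 4).
3. We prove that the leading term of the bound is optimal in the dimension, sample size, margin and plug-in error, up to $\sqrt{\log N}$. This term dominates once $N$ exceeds a polynomial in the other parameters (Section 5).
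4. For equality constraints on finite instance spaces and convex models, we show that a rank condition decides whether an exact learner with full support can be boosted to reach every feasible classifier (Section 5).

**Related Work.** Reductions to cost-sensitive learning [1, 2, 3, 5] and finite-sample analyses of equalized odds [4, 6, 7] guarantee approximate feasibility. Xue et al. [8] calibrate the asymptotic probability of satisfying inequality constraints.

Exact marginal guarantees originate in conformal prediction [9]. Rank arguments give exact demographic parity when the attribute is visible [10], and exact coverage is available over groups defined by the features [11]. Conformal risk control bounds one monotone risk [12]. Recent extensions treat several risks with a monotone structure [13], or non-monotone risks with a correction for instability or grid size [14, 15]. Bai and Ramdas [16] improve a given valid controller by spending its unused risk budget. These methods use ranks, monotonicity or slack, and general label-dependent equality constraints offer none of the three.

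We borrow several tools. Determinants remove inversion bias in [17] and yield exact samplers in [18]. The latter work, like the exact reductions of [19], consumes an unbounded number of samples. Our optimization steps use Blackwell's approachability strategy [20], the drift-plus-penalty method [21], Hajek's drift argument [22], and the variable splitting of [1]. The new ingredient is a way to combine optional stopping with determinants so that an exact correction stays bounded on every sample of a fixed size.

## 2 Preliminaries and Background

A randomized classifier is a map $h:\mathcal X\to\Delta_n$. Data consist of i.i.d. *observations* $\xi\sim D$, where $D$ belongs to a known model $\mathcal D$. Vector norms are Euclidean unless marked otherwise.

**Confusion vectors.** Each observation gives a vector $C[h;\xi]\in[0,1]^d$. Its $i$-th entry is $\sum_j h(X_i(\xi))_j\,\sigma_i(\xi,j)$, where $X_i(\xi)$ is an instance and $\sigma_i$ takes values in $[0,1]$. The confusion vector is $C[h]=\mathbf E\,C[h;\xi]$, and $\mathcal C$ is the set of all such vectors.

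When an observation is one example $(X,Y,A)$, this is the setting of [1]. The attribute $A$ need not be visible in $X$. To cover conditional rates with unknown denominators, an observation may instead contain one example from each conditioning event (Appendix A.4).

**Learning problem.** Let $\mathcal F\subseteq[-1,2]^d$ be compact and convex, and let $\psi:\mathcal F\to[0,1]$ be convex and continuous. The target is

$$\psi^*=\inf\{\psi(C[h]):C[h]\in\mathcal F\}.$$

**Exact learners.** A learner maps a fixed number of observations to a classifier $\widehat h$. Its *mean classifier* is $\mathbf E\widehat h$. It is *exact* if

$$\mathbf E\,C[\widehat h]\in\mathcal F\qquad\text{for every }D\in\mathcal D .$$

The expectation is unavoidable. On a finite space, every sample is possible under every distribution of full support. An output that is always feasible must therefore be feasible under all those distributions at once. For demographic parity with a hidden attribute, only constant classifiers qualify.

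**Seeds.** A *seed* is an exact learner that uses $m-1\ge0$ observations. We write $\bar h$ for its mean classifier and $u_0=C[\bar h]$. Both depend on $D$ and are unknown. We also fix a known compact convex set $\mathcal F_0=-\mathcal F_0\subseteq[-1,1]^d$ such that

$$u_0+\mathcal F_0\subseteq\mathcal F\qquad\text{for every }D\in\mathcal D .$$

The choice $\mathcal F_0=\{0\}$ is always allowed. A larger set records available room, for example in coordinates that occur only in the objective. Here are two seeds.

- *Parity.* The uniform guess has $m=1$ and gives every conditional rate the value $1/n$.
- *Quantification.* With unknown priors, no fixed classifier satisfies $\mathbf P(\widehat Y=j)=\mathbf P(Y=j)$ for all $j$ and $D$. Predicting the label of one training example does, with $m=2$.

**Margin.** Let $w(a)\in\operatorname{argmax}_{w\in\mathcal F_0}\langle a,w\rangle$. The margin of $D$ is

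$$r_D=\min_{\|a\|=1}\Big[\langle a,u_0\rangle-\inf_h\langle a,C[h]\rangle+\langle a,w(a)\rangle\Big].\tag{1}$$

This is the radius of the largest centered ball in the closure of $u_0-\mathcal C+\mathcal F_0$. It can be positive for equality constraints, because the room may come from $\mathcal C$.

**Linear minimization oracle.** An LMO is a map $a\mapsto g_a$ from $\mathbb R^d$ to classifiers, fixed before the sample is drawn. It has error $\rho$ under $D$ if

$$\langle a,C[g_a]\rangle\le\inf_h\langle a,C[h]\rangle+\rho\|a\|\qquad\text{for all }a.$$

Suppose $C[h]=\mathbf E\sum_jh(X)_j\theta_j(X)$, and $\widehat\theta_j$ is an estimate built from a class probability model. The plug-in rule $g_a(x)=\operatorname{argmin}_j\langle a,\widehat\theta_j(x)\rangle$ has error at most $2\mathbf E\max_j\|\theta_j(X)-\widehat\theta_j(X)\|$, by comparing the two minimizers at each $x$.

## 3 Reduction-based Algorithm

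The algorithm learns a good classifier while keeping an unbiased record of its violation. It then cancels the recorded violation.

### 3.1 Correction Directions

We average runs of the seed to get a reference classifier $h_0$. We then learn classifiers $f_1,\dots,f_d$ and points $w_i\in\mathcal F_0$ so that the matrix $M$ with columns

$$Me_i=(C[f_i]-C[h_0]-w_i)/r$$

is close to the identity. Here $r$ is a parameter. Replacing $C[\cdot]$ by $C[\cdot\,;\xi]$ gives an unbiased estimate $M(\xi)$, whose rows have norm at most $b=2\sqrt d/r$.

### 3.2 A Bounded Substitute for the Inverse

Cancelling a violation requires $M^{-1}$, which in general has no unbiased estimator. We instead estimate a scalar multiple of $M^{-1}$ together with the scalar. Cramer's rule suggests a determinant of independently estimated rows, but this can be exponentially large. We therefore stop each row before it leaves the unit ball. By Wald's identity, stopping only rescales the mean of a row, so Cramer's rule survives.

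**Algorithm 1: Stopped determinants**

*Input:* $\gamma\in(0,1]$, $k=\lceil1/\gamma\rceil+1$, an integer $s\ge1$, and $2skd$ observations.

1. For each copy $l\in[k]$:
   - For each $i\in[d]$, use $2s$ fresh observations to form partial sums $S_t=\frac1s\sum_{t'\le t}M_i(\xi_{t'})$ of the $i$-th row.
   - Let $\tau_i$ be the first $t\ge0$ with $\|S_t\|>1-b/s$, or $2s$ if there is none. Let $R$ have rows $R_i=S_{\tau_i}$.
   - Set $\omega_l=\det R$ and $\Omega_l=\operatorname{adj}(R)\operatorname{diag}(\tau_1/s,\dots,\tau_d/s)$.
2. Return $(\omega,\Omega)=\frac1{k(k-1)}\sum_{l\ne l'}\omega_l\,(\omega_{l'},\Omega_{l'})$.

**Proposition 1.** *Let $M(\xi)$ have mean $M$ and rows of norm at most $b$, where $b\ge1$. Then:*

1. *On every sample, $-\gamma\le\omega\le1$ and $\|\Omega\|_{\rm op}\le4$.*
2. *$M\,\mathbf E\Omega=(\mathbf E\omega)I$ and $\mathbf E\omega\ge0$, even if $M$ is singular.*
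3. *$1-\mathbf E\omega\le64\|M-I\|_F^2+136\,db^2/s$.*

### 3.3 The Boosting Algorithm

A linear correction can amplify a violation by a polynomial factor in $d$. To keep that factor out of the leading term, a primal-dual loop first drives the *recorded* violation almost to zero. It does so by giving the objective less weight as the data run out. The loop stops early if it would no longer be able to pay for the correction.

**Algorithm 2: Exact feasibility boosting**

*Input:* a seed, an LMO, $N\ge m-1$ observations, and parameters $r,\gamma\in(0,1]$.

*Constants:* $T=\lfloor N/(3m)\rfloor$, $k=\lceil1/\gamma\rceil+1$, $s=\lfloor T/(2kd)\rfloor$, $G=3\sqrt d$, $\kappa=4\sqrt d/(\gamma r)$, $\ell_t=T-t+36G^2/r^2$ and $V_t=rG\sqrt{\ell_t}$.

If $s=0$, return one run of the seed. Otherwise perform the following steps on disjoint data.

1. **Reference.** Let $h_0$ be the average of $T$ independent runs of the seed. Put $\mathcal X_0=\{x:\min_jh_0(x)_j\ge\gamma\}$. Let $\tilde g_a$ equal $g_a$ on $\mathcal X_0$ and $h_0$ elsewhere.
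2. **Directions.** For each $i\in[d]$, start at $a_0=0$ and, for $0\le t<T$, set
$$a_{t+1}=a_t+C[\tilde g_{a_t};\xi_t]-C[h_0;\xi_t]-w(a_t)-re_i.$$
Let $f_i$ and $w_i$ be the averages of $\tilde g_{a_t}$ and $w(a_t)$. All $i$ share the same $T$ observations.
3. **Inverse.** Run Algorithm 1 on $M(\xi)$ to get $(\omega,\Omega)$.
4. **Loop.** Start at $Q_0=0$. In round $t=0,1,\dots$, draw a fresh seed output $h_t^\circ$ and an independent observation $\xi_t$, and set
$$g_t=\tilde g_{Q_t},\qquad v_t\in\operatorname*{argmin}_{v\in\mathcal F}\{V_t\psi(v)-\langle Q_t,v\rangle\},$$
$$Q_{t+1}=Q_t+C[g_t;\xi_t]-C[h_0;\xi_t]+C[h_t^\circ;\xi_t]-v_t.$$
Stop at the first $t$, called $\tau$, with $\kappa(\|Q_t\|+G)>T-t-1$.

*Return,* with $\beta=\Omega Q_\tau/(rT)$,

$$\widehat h=h_0+\frac\omega T\sum_{t<\tau}(g_t-h_0)-\sum_{i=1}^d\beta_i(f_i-h_0).\tag{2}$$

The algorithm uses at most $3mT\le N$ observations. It makes at most $2T$ seed runs, $(d+1)T$ LMO calls and $(d+1)T$ convex minimizations over $\mathcal F$ or $\mathcal F_0$. The remaining work is polynomially many arithmetic operations and classifier evaluations.

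## 4 Consistency Results

Exactness needs only a seed. Accuracy needs the following assumption, and only at the true distribution.

**Assumption 1.** *Under $D$, we have $\bar h(x)_j\ge2\gamma$ for all $x$ and $j$, and $r_D\ge\rho+2r$.*

**Theorem 2.** *For every seed, LMO and choice of parameters, Algorithm 2 returns a valid classifier, and*

$$\textbf{Feasibility:}\qquad\mathbf E\,C[\widehat h]\in\mathcal F\quad\text{for every }D\in\mathcal D.$$

*Suppose also that Assumption 1 holds and $T\ge2$. Put $\varepsilon=d^3\log^2T/(\gamma^2r^2T)$. Then, for an absolute constant $c$,*

$$\textbf{Optimality:}\qquad\psi(\mathbf E\,C[\widehat h])-\psi^*\le\frac\rho{r_D}+\frac cr\sqrt{\frac dT}+c\,\varepsilon .$$

*Moreover, there is a random $\widehat v\in\mathcal F$ such that $\mathbf E\psi(\widehat v)-\psi^*$ obeys the same bound and*

$$\mathbf E\|C[\widehat h]-\widehat v\|\le4\sqrt{d/T}+c\sqrt d\,\varepsilon .$$

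The last statement concerns the classifier that is actually trained. Its violation is at the level of sampling error, with no term in $\rho$. Exactness is therefore not obtained by cancelling large violations across training samples.

**Remark (Consistency).** Take $r=\gamma=1/\log(N+3)$, and train the LMO on a separate part of the data. Suppose $r_D>0$, $\inf_{x,j}\bar h(x)_j>0$, and $\rho\to0$ in probability. Conditioning on the LMO and applying Jensen's inequality shows that the learner is exact and that both errors tend to zero. No rate for $\rho$ has to be known. The objective need not be smooth or Lipschitz.

**Corollary 3.** *Let $\mathcal X=\mathbb R^q$, let $n\ge2$, and let $A$ take finitely many values. Let $E_1,\dots,E_K$ be possibly overlapping events determined by $(Y,A)$. Constrain the rates $\mathbf P(\widehat Y=j\mid E_l)$, $j<n$, to a closed convex set that contains the rates of the uniform guess. Let the objective be a continuous convex function of finitely many probabilities $\mathbf P(\widehat Y=j\mid E)$ or $\mathbf P(\widehat Y=Y\mid E)$, with $E$ determined by $(Y,A)$.*

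*Then there is a learner from i.i.d. examples that is exact at every sample size, under every distribution giving all these events positive probability. The objective of its mean classifier converges to the constrained optimum whenever the laws of $X$ given $E_1,\dots,E_K$ are linearly independent.*

This covers the error rate, G-mean, H-mean, Q-mean and min-max objectives under equalized odds or demographic parity.

**Remark (Positivity is a real restriction).** Require precision at least $0.9$, written as $\mathbf P(Y=\widehat Y=1)\ge0.9\,\mathbf P(\widehat Y=1)$, when $\mathbf P(Y=1)<0.9$. Suppose the model contains the product of the marginals of $D$. Under that product an exact learner never predicts 1. Since $D$ is absolutely continuous with respect to the product, it never predicts 1 under $D$ either.

## 5 Lower Bounds and Characterization

The lower bounds concern binary classification with the error rate as objective. The constraints are demographic parity for $K=d-1$ hidden binary attributes, each known to be balanced. The seed is a fair coin.

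**Theorem 4.** *Let $0<\mu\le1/2$.*

*(a) For every $K\ge1$ there is a distribution $D$ on a finite space with $\mu/4\le r_D\le\mu/2$ and $\psi^*=0$ such that, for every $N\ge1$, every exact learner has expected error at least*

$$\frac1{4\big(1+\mu\sqrt{8N\log(8N)/K}\big)} .$$

*This holds even if the learner is tailored to $D$ and has an LMO with $\rho=0$.*

*(b) Let $K=1$, $0<\rho\le\mu$ and $N\ge1$. There is a family of distributions with $r_D\ge\mu/3$, sharing one LMO of error at most $\rho$, on some member of which any given exact learner has excess error at least $\rho/(8\mu)$.*

Take $\rho\le r_D/2$ and $r$ of order $r_D$ in Theorem 2, with $m$ and $\gamma$ constant. Once $N/\log^4N\ge d^5/r_D^2$, its bound is

$$O\Big(\big(\rho+\sqrt{d/N}\big)/r_D\Big).$$

By Theorem 4, this is optimal in the worst case up to $\sqrt{\log N}$. Part (a) also shows that nearly $d$ observations are needed even for constant accuracy at constant margin.

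For equality constraints we can say exactly when boosting is possible. Write $\mathcal C_D$ for the achievable set under $D$.

**Theorem 5.** *Let $\mathcal X$ be finite, let $\mathcal D$ be convex, and let the constraints be $C[h]=v$. Suppose some classifier with all entries positive is feasible under $D\in\mathcal D$. The following are equivalent.*

1. *Every classifier feasible under $D$ is a limit of mean classifiers, under $D$, of exact learners.*
2. *Some exact learner has a positive mean classifier under $D$, and $\dim\mathcal C_D=\max_{D'\in\mathcal D}\dim\mathcal C_{D'}$.*

The learners here may have any fixed sample size and may be tailored to $D$, but they must be exact on all of $\mathcal D$. Their mean classifiers form a convex set. So when the conditions fail, some linear objective keeps all exact learners a fixed distance from the optimum.

The strict feasibility assumption of [1] is not enough. At $\mu=0$, the example in Theorem 4(a) satisfies that assumption and has a perfect feasible classifier. Yet every exact learner has error exactly $1/2$, by equation (10) below.

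## 6 Conclusion

Under positivity and a margin, an exact learner that ignores the features can be boosted to a consistent one, with a leading error term that is optimal up to $\sqrt{\log N}$. Our second-order term is probably loose. We do not determine the sample complexity at constant accuracy, where the bounds leave a gap between $d$ and $d^3$, up to logarithms. We also do not characterize the distributions of zero margin for general inequality constraints. We report no experiments.

## Broader Impact

Exactness rules out a systematic violation by the training procedure. It does not say that one trained model has zero violation, nor that the chosen constraints are appropriate. The classifiers are randomized, which some applications do not permit.

## A Proofs

### A.1 Proof Setup

All selections are taken to be measurable. The letter $c$ denotes an absolute constant that may change between lines. We write $\mathbf E_1$ for expectation given Step 1 of Algorithm 2, $\mathbf E'$ for expectation given Steps 1 and 2, and $\mathbf E_{(t)}$ for expectation given everything before round $t$ of the loop.

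Every increment in Steps 2 and 4 has norm at most $G$. The conditional mean of $Q_{t+1}-Q_t$ is

$$\delta_t=C[g_t]-C[h_0]+u_0-v_t.$$

### A.2 Proof of Proposition 1

**Boundedness.** A step changes $S_t$ by at most $b/s$, so $\|R_i\|\le1$. Hadamard's inequality gives $|\omega_l|\le1$.

The operator norm of $\operatorname{adj}(R)$ is the product of the $d-1$ largest singular values of $R$. Their squares sum to at most $d$. By the AM–GM inequality, the product is at most $(d/(d-1))^{(d-1)/2}\le\sqrt e$. (For $d=1$ it equals 1.) Hence $\|\Omega_l\|_{\rm op}\le2\sqrt e<4$, and the same holds for $\Omega$. Finally,

$$1\ge\omega=\frac{(\sum_l\omega_l)^2-\sum_l\omega_l^2}{k(k-1)}\ge-\frac1{k-1}\ge-\gamma.$$

**The identity.** Let $q_i=\mathbf E\tau_i/s$. Wald's identity gives $\mathbf ER_i=q_iM_i$. The pairs $(R_i,\tau_i)$ are independent across $i$. The determinant is linear in each row. Column $i$ of $\operatorname{adj}(R)$ is linear in each row other than row $i$, and does not involve row $i$. Therefore

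$$\mathbf E\omega_l=\Big(\prod_iq_i\Big)\det M=:p,\qquad\mathbf E\Omega_l=\Big(\prod_iq_i\Big)\operatorname{adj}(M).$$

Independence of the copies gives $\mathbf E\omega=p^2\ge0$ and $M\,\mathbf E\Omega=p^2I$.

**Accuracy.** Put $H=M-I$. Since $1-p^2\le2(1-p)$, it suffices to prove

$$p\ge1-32\|H\|_F^2-68\,db^2/s.\tag{3}$$

As $p\ge-1$, we may assume $\|H\|_F\le1/4$ and $b^2/s\le1/34$. In particular, $\|M_i\|\ge3/4$.

Fix a row $i$, and consider the martingale $B_t=S_t-tM_i/s$ for $t\le2s$. We have $\mathbf E\|B_{\tau_i}\|^2\le\mathbf E\|B_{2s}\|^2\le2b^2/s$. By Doob's inequality, the event $\max_t\|B_t\|\le1/4$ fails with probability at most $32b^2/s$.

On this event $\|S_{2s}\|>1$, so the threshold is crossed and $\|R_i\|>1-b/s$. It follows that $\tau_i\|M_i\|/s>1/4$. Hence $x=\langle R_i,M_i\rangle/\|M_i\|$ lies in $[0,1]$. The component of $R_i$ orthogonal to $M_i$ has norm at most $\|B_{\tau_i}\|$, so

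$$x\ge x^2\ge(1-b/s)^2-\|B_{\tau_i}\|^2.$$

Off the event, $x\ge-1$. Thus

$$1\ge q_i\|M_i\|=\mathbf Ex\ge1-2b/s-2b^2/s-64b^2/s\ge1-68b^2/s.$$

Next, $|\operatorname{tr}H^j|\le\|H\|_F^j$ for $j\ge2$. The logarithmic series gives $\log\det M\ge\operatorname{tr}H-\|H\|_F^2$. Also $\log\|M_i\|\le H_{ii}+\|H_i\|^2/2$. Hence

$$\frac{\det M}{\prod_i\|M_i\|}\ge1-\tfrac32\|H\|_F^2 .$$

The number $p$ is the product of this ratio and the $d$ numbers $q_i\|M_i\|$, all of which lie in $[0,1]$. This proves (3). ∎

### A.3 Proof of Theorem 2

We first prove validity and feasibility, which use no assumption on $D$. We then analyze the preparatory steps and the loop, and combine the bounds.

#### A.3.1 Validity and Feasibility

If $s=0$, the output is the seed's. Otherwise the stopping rule gives $\tau<T$ and $\kappa\|Q_\tau\|\le T-\tau$. Indeed, either $\tau=0$, or the rule did not fire at time $\tau-1$. By Proposition 1,

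$$\|\beta\|_1\le\frac{4\sqrt d\,\|Q_\tau\|}{rT}\le\gamma\Big(1-\frac\tau T\Big).\tag{4}$$

The entries of $\widehat h(x)$ sum to one, and $\widehat h=h_0$ outside $\mathcal X_0$. On $\mathcal X_0$, the first two terms of (2) equal $h_0+\alpha(\bar g-h_0)$, where $\bar g$ is a classifier and $\alpha=\omega\tau/T$.

If $\alpha\ge0$, each entry of this expression is at least $(1-\alpha)\gamma$. If $\alpha<0$, each is at least $\gamma-|\alpha|$. Since $-\gamma\le\omega\le1$, both bounds are at least $\gamma(1-\tau/T)$. By (4), the last term of (2) cannot make an entry negative. So $\widehat h$ is a classifier.

Given Steps 1 and 2, Steps 3 and 4 are independent. Write $\bar\omega=\mathbf E'\omega$ and $\bar\beta=\mathbf E'\beta$. Proposition 1 and optional stopping give

$$rM\bar\beta=\frac{\bar\omega}T\,\mathbf E'Q_\tau=\frac{\bar\omega}T\,\mathbf E'\sum_{t<\tau}\delta_t.$$

By the definition of $M$, we have $\sum_i\bar\beta_i(C[f_i]-C[h_0])=rM\bar\beta+\sum_i\bar\beta_iw_i$. Substitute this into the expectation of (2). The terms $C[g_t]-C[h_0]$ cancel, leaving

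$$\mathbf E'C[\widehat h]=C[h_0]-u_0+v^\star,$$

where

$$v^\star=\frac{\bar\omega}T\,\mathbf E'\sum_{t<\tau}v_t+(1-\bar\alpha)u_0-\sum_i\bar\beta_iw_i,\qquad\bar\alpha=\bar\omega\,\mathbf E'\tau/T.\tag{5}$$

We have $\bar\omega\in[0,1]$, and (4) gives $\|\bar\beta\|_1\le1-\bar\alpha$. The last two terms of $v^\star$ therefore equal $(1-\bar\alpha)(u_0+w)$ for some $w\in\mathcal F_0$. Thus $v^\star$ is a convex combination of points of $\mathcal F$. Since $\mathbf EC[h_0]=u_0$,

$$\mathbf E\,C[\widehat h]=\mathbf Ev^\star\in\mathcal F.$$

#### A.3.2 LMO Lemmas

From now on Assumption 1 holds. We may also assume that $\varepsilon$ is below a small absolute constant, since otherwise the remaining claims hold trivially with $\widehat v=u_0$. Then $T\ge G/r$ and $s\ge T/(4kd)\ge1$.

Let $p_i=\mathbf P(X_i(\xi)\notin\mathcal X_0\mid h_0)$ for a fresh observation $\xi$, and put

$$\zeta=\|C[h_0]-u_0\|+\sum_ip_i,\qquad\tilde\rho=\rho+\zeta.$$

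**Lemma 6.** *We have $\mathbf E\zeta\le\frac12\sqrt{d/T}+2d/(\gamma^2T)$ and $\mathbf P(\zeta>r)\le5d/(\gamma^2r^2T)$. For all $a$,*

$$\langle a,C[\tilde g_a]-C[h_0]+u_0\rangle\le\inf_h\langle a,C[h]\rangle+\tilde\rho\|a\|,\tag{6}$$

$$\langle a,C[\tilde g_a]-C[h_0]-w(a)\rangle\le-(r_D-\tilde\rho)\|a\|.\tag{7}$$

*Proof.* Independence of the seed runs gives $\mathbf E\|C[h_0]-u_0\|^2\le d/(4T)$. For a fixed $x$, the multiplicative Chernoff bound and $n\le1/(2\gamma)$ give

$$\mathbf P(x\notin\mathcal X_0)\le ne^{-\gamma T/4}\le2/(\gamma^2T).$$

This also bounds each $\mathbf Ep_i$. The bound on $\mathbf E\zeta$ follows, and the tail bound follows from the inequalities of Chebyshev and Markov at level $r/2$.

Since $|C_i[\tilde g_a]-C_i[g_a]|\le p_i$, the LMO guarantee implies (6). Combining (6) with (1) gives (7). ∎

On the event $\zeta\le r$, Assumption 1 gives $r_D-\tilde\rho\ge r$.

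**Lemma 7.** *If $\zeta\le r$, then $\mathbf E_1(1-\omega)\le c\varepsilon$.*

*Proof.* Fix $i$ in Step 2. By (7), the conditional mean of $a_{t+1}-a_t$ has inner product at most $-r\|a_t\|-r\langle a_t,e_i\rangle\le0$ with $a_t$. Hence $\mathbf E_1\|a_T\|^2\le TG^2$.

The conditional means of the increments sum to $Tr(Me_i-e_i)$. This sum differs from $a_T$ by a martingale with second moment at most $TG^2$. Summing over $i$,

$$\mathbf E_1\|M-I\|_F^2\le\frac{4dG^2}{r^2T}=\frac{36d^2}{r^2T}.$$

Also $k\le3/\gamma$, so $db^2/s\le48d^3/(\gamma r^2T)$. Now apply Proposition 1. ∎

#### A.3.3 Bounding the Loop

**Lemma 8.** *If $\zeta\le r$, then $\mathbf E_1(1-\tau/T)\le c\varepsilon$ and*

$$\frac1T\,\mathbf E_1\sum_{t<\tau}\psi(v_t)\le\psi^*+\frac{\tilde\rho}{r_D}+\frac{10G}{r\sqrt T}+c\varepsilon.$$

*Proof.* For the analysis, continue the loop until time $T$.

*One round.* Compare $v_t$ first with $u_0+w(Q_t)\in\mathcal F$, using (7). Then compare it with $C[h]$ for an arbitrary feasible $h$, using (6). This gives

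$$V_t\psi(v_t)+\langle Q_t,\delta_t\rangle\le\min\big\{V_t-(r_D-\tilde\rho)\|Q_t\|,\;V_t\psi^*+\tilde\rho\|Q_t\|\big\}.\tag{8}$$

Also,

$$\mathbf E_{(t)}\|Q_{t+1}\|^2\le\|Q_t\|^2+2\langle Q_t,\delta_t\rangle+G^2.\tag{9}$$

*Size of $Q_t$.* Let $\Phi_t=\|Q_t\|-3G\sqrt{\ell_t}$. If $\Phi_t\ge0$, then $r\|Q_t\|\ge3V_t\ge2V_t+G^2$. The first bound in (8), together with (9), then gives

$$\mathbf E_{(t)}\|Q_{t+1}\|^2\le\|Q_t\|^2-r\|Q_t\|\le(\|Q_t\|-r/2)^2.$$

The quantity $3G\sqrt{\ell_t}$ falls by at most $r/4$ per round. So $\mathbf E_{(t)}(\Phi_{t+1}-\Phi_t)\le-r/4$ whenever $\Phi_t\ge0$. In every case $|\Phi_{t+1}-\Phi_t|\le2G$.

Put $\lambda=r/(32G^2)$ and use $e^x\le1+x+x^2$ for $|x|\le1$. Treating the two signs of $\Phi_t$ separately,

$$\mathbf E_{(t)}e^{\lambda\Phi_{t+1}}\le(1-\lambda r/8)\,e^{\lambda\Phi_t}+2.$$

Since $\Phi_0<0$, induction gives $\mathbf E_1e^{\lambda\Phi_t}\le16/(\lambda r)=512G^2/r^2$. Let $\Xi=\max_{t\le T}\max\{\Phi_t,0\}$. A union bound and integration of the tail yield

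$$\|Q_t\|\le3G\sqrt{\ell_t}+\Xi,\qquad\mathbf E_1\Xi^2\le c\,G^4r^{-2}\log^2T.$$

*Stopping time.* Let $u=T-\tau$. The stopping rule gives

$$u<1+\kappa\big(G+3G\sqrt u+18G^2/r+\Xi\big).$$

Using $3\kappa G\sqrt u\le u/2+9\kappa^2G^2/2$, we obtain $u\le c(\kappa^2G^2+\kappa G^2/r+\kappa\Xi)$. Hence $\mathbf E_1u\le cT\varepsilon$.

*Objective.* Average the two bounds in (8) with weights $\tilde\rho/r_D$ and $1-\tilde\rho/r_D$. The terms in $\|Q_t\|$ cancel. With (9), this gives

$$\psi(v_t)-\psi^*-\frac{\tilde\rho}{r_D}\le\frac{\|Q_t\|^2-\mathbf E_{(t)}\|Q_{t+1}\|^2+G^2}{2V_t}.$$

The event $t<\tau$ is determined before round $t$. Sum over $t<\tau$, take expectations, and sum by parts. The right side is at most

$$\sum_{t=0}^{T-1}\frac{G^2}{2V_t}+\frac12\sum_{t=1}^{T-1}\mathbf E_1\|Q_t\|^2\Big(\frac1{V_t}-\frac1{V_{t-1}}\Big).$$

We have $1/V_t-1/V_{t-1}\le1/(2rG\ell_t^{3/2})$ and $\|Q_t\|^2\le18G^2\ell_t+2\Xi^2$. Moreover, $\sum_{t<T}\ell_t^{-1/2}\le2\sqrt T$ and $\sum_{t<T}\ell_t^{-3/2}\le r/(3G)$. The display is therefore at most

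$$\frac{10G\sqrt T}r+\frac{\mathbf E_1\Xi^2}{6G^2}\le\frac{10G\sqrt T}r+cT\varepsilon.$$

Dividing by $T$ completes the proof. ∎

#### A.3.4 Combining the Bounds

Let $\widehat v=\frac1T\sum_{t<\tau}v_t+(1-\tau/T)u_0\in\mathcal F$. By (5), convexity and $0\le\psi\le1$, both $\psi(\mathbf EC[\widehat h])$ and $\mathbf E\psi(\widehat v)$ are at most

$$\mathbf E\Big[\frac1T\sum_{t<\tau}\psi(v_t)+(1-\omega)+\Big(1-\frac\tau T\Big)\Big].$$

The bracket never exceeds 3, and $\mathbf P(\zeta>r)\le c\varepsilon$. On the event $\zeta\le r$, apply Lemmas 7 and 8. Then bound $\mathbf E\zeta/r_D$ by Lemma 6 and $r_D\ge2r$. This proves the optimality bound.

Finally, (2) gives

$$C[\widehat h]-\widehat v=(C[h_0]-u_0)+\frac1T\sum_{t<\tau}\delta_t-\frac{1-\omega}T\sum_{t<\tau}(C[g_t]-C[h_0])-\sum_i\beta_i(C[f_i]-C[h_0]).$$

The first term has expected norm at most $\frac12\sqrt{d/T}$. The second differs from $Q_\tau/T$ by a stopped martingale with expected norm at most $G/\sqrt T$, and $\|Q_\tau\|/T\le1-\tau/T$. The last two have norms at most $\sqrt d(1-\omega)$ and $\sqrt d(1-\tau/T)$. Lemmas 6–8 give the stated bound. ∎

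### A.4 Proof of Corollary 3

Use half the examples to estimate the event probabilities and the conditional law of $(Y,A)$ given $X$. On $\mathbb R^q$, nearest-neighbor estimates of these conditional probabilities converge in $L^1$ for every distribution [23]. The plug-in LMO therefore has $\rho\to0$ in probability.

Divide the other half equally among the conditioning events. In each part, keep the examples that lie in the corresponding event. Let $N'$ be the smallest number kept, and form $N'$ observations by taking one kept example from each part. Given which examples were kept, these observations are i.i.d. with the required conditional laws. Also $N'$ grows linearly with the sample size, almost surely.

Give the objective its own $d'$ coordinates. Let $\mathcal F$ be the product of $[0,1]^{d'}$ and the set of permitted rates, intersected with the unit cube. Rescale the objective to $[0,1]$. Use the uniform seed, with $\mathcal F_0=[-1/n,1/n]^{d'}\times\{0\}$. This seed needs no data, so Theorem 2 gives exactness for every $N'\ge0$. Averaging preserves exactness because $\mathcal F$ is convex.

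It remains to show $r_D>0$. Suppose the bracket in (1) vanishes at $a$. Then $a$ is zero on the objective coordinates, and the uniform guess minimizes $\langle a,C[h]\rangle$. Move mass between labels $j$ and $n$, in either direction, on a measurable set $B$. This shows that

$$\sum_la_{lj}\mathbf P(X\in B\mid E_l)=0\qquad\text{for all }B\text{ and }j<n.$$

Linear independence forces $a=0$. The bracket is continuous in $a$, so its minimum on the unit sphere is positive. The consistency remark now applies. ∎

### A.5 Proof of Theorem 4

Code labels and attributes by $\pm1$. Let $C_0$ be the error rate, and let $C_l=\mathbf P(\widehat Y=A_l)$ for $l\in[K]$. For balanced attributes, demographic parity says $\mathbf E[A_l\widehat Y]=0$. Take

$$\mathcal F=[0,1]\times\{1/2\}^K,\qquad\mathcal F_0=[-1/2,1/2]\times\{0\},\qquad\psi(v)=v_0.$$

**Part (a).** Let $X=(Y,W_1,\dots,W_K)$ be uniform on $\{\pm1\}^{K+1}$. Given $X$, let the $A_l$ be independent with means $\mu W_l$. Predicting $Y$ is feasible, so $\psi^*=0$.

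The bracket in (1) equals

$$\tfrac12\mathbf E\Big|a_0Y-\mu\sum_la_lW_l\Big|+\tfrac12|a_0|.$$

Khintchine's inequality, with constant $1/\sqrt3$, gives $r_D\ge\mu/4$. Taking $a=e_1$ gives $r_D\le\mu/2$.

Fix $l$, and change the conditional mean of $A_l$ to $\mu W_l+tY$, for $|t|<1/2$. The attribute stays balanced, so exactness gives

$$\mu\,\mathbf E_t[W_l\widehat Y]+t\,\mathbf E_t[Y\widehat Y]=0.$$

Here $\mathbf E_t$ averages over the training sample and the test instance under the perturbed law. Only the law of the training sample depends on $t$, and it does so polynomially. Its score at $t=0$ is

$$S_l=\sum_{i=1}^N\frac{A_{il}Y_i}{1+\mu A_{il}W_{il}}.$$

Differentiate the identity at zero and sum over $l$. With $\Sigma=\sum_lW_lS_l$, and using $\mathbf E[Y\Sigma]=0$,

$$K\,\mathbf E[Y\widehat Y]=-\mu\,\mathbf E[\widehat Y\Sigma]=\mu\,\mathbf E[(Y-\widehat Y)\Sigma].\tag{10}$$

Given all training and test instances, $\Sigma$ is a sum of $NK$ independent centered terms in $[-2,2]$. For $u=\sqrt{8NK\log(8N)}$, Hoeffding's inequality gives $\mathbf P(|\Sigma|>u)\le1/(4N)$. Also $|\Sigma|\le2NK$.

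Let $\epsilon=\mathbf P(\widehat Y\ne Y)$. Then (10) yields

$$K(1-2\epsilon)\le\mu(2\epsilon u+K)\le2\mu\epsilon u+K/2.$$

Rearranging gives $\epsilon\ge1/(4(1+\mu u/K))$, as claimed.

**Part (b).** Let $X=(Y,W,U)$ be uniform on $\{\pm1\}^2\times[4N]$. For each $\phi:[4N]\to\{\pm1\}$, set

$$\mathbf E[A\mid X]=\mu Y+\rho\,\phi(U)W.$$

Use the LMO that is exact when the second term is deleted. Deleting it changes every confusion vector by at most $\rho/2$, so this LMO has error at most $\rho$ for every $\phi$. By Jensen's inequality, the bracket in (1) is at least

$$\tfrac12\big(|a_0-\mu a_1|+|a_0|\big)\ge\tfrac12\max\{|a_0|,\mu|a_1|\}\ge\mu/3.$$

Let $\vartheta=\rho/(\mu+\rho)\ge\rho/(2\mu)$. The classifier with mean prediction $\vartheta Y-(1-\vartheta)\phi(U)W$ is feasible and has error $(1-\vartheta)/2$.

An exact learner satisfies $\mathbf E[Y\widehat Y]=-(\rho/\mu)\,\mathbf E[\phi(U)W\widehat Y]$. Choose $\phi$ uniformly at random. With probability at least $3/4$, the test value $U$ does not occur in the training sample. In that case $\phi(U)$ is a fair sign independent of $(W,\widehat Y)$. So for some $\phi$ we have $\mathbf E[Y\widehat Y]\le\rho/(4\mu)$, and the excess error is at least $\rho/(8\mu)$. ∎

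### A.6 Proof of Theorem 5

Let $\mathcal W$ be the finite-dimensional space spanned by differences of classifiers. Let $L_D:\mathcal W\to\mathbb R^d$ be the linear part of $C$ under $D$. Its rank is $\dim\mathcal C_D$. Write $K$ for the largest rank in the model.

Along a segment $D_t=(1-t)D+tD'$, the map $L_{D_t}$ is affine in $t$. The mean classifier of any learner is polynomial in $t$.

**(1) implies (2).** Approximating a positive feasible classifier gives an exact learner with a positive mean classifier.

Choose $D'$ of rank $K$. Some $K\times K$ minor of $L_{D_t}$ is a nonzero polynomial, so the rank is $K$ for all but finitely many $t$. By compactness of the Grassmannian, the kernels converge along some sequence $t\downarrow0$ to a subspace $\mathcal V$ of codimension $K$.

Under $D_t$, the difference of the mean classifiers of two exact learners lies in $\ker L_{D_t}$. By continuity, their difference under $D$ lies in $\mathcal V$. Since a positive feasible classifier exists, differences of feasible classifiers span $\ker L_D$. Statement (1) therefore gives $\ker L_D\subseteq\mathcal V$, so $L_D$ has rank $K$.

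**(2) implies (1).** Choose $K$ constraints whose linear parts are independent under $D$. We claim that a learner that is exact for this subsystem is exact for the whole system.

Take any $D'\in\mathcal D$. For all but finitely many $t$, the subsystem has the maximal rank $K$ under $D_t$. The whole system is solvable there because an exact learner exists, so the two systems have the same solutions. The learner thus meets all constraints for those $t$. By continuity, it meets them at $t=1$. This proves the claim.

Now fix a classifier $h^*$ that is feasible under $D$. Form a new confusion vector from the $K$ chosen coordinates and all the entries $h(x)_j$. On the latter coordinates, let $\mathcal F$ have factors $[-1,2]$ and let $\mathcal F_0$ have factors $[-1,1]$. Let $\psi$ be the distance from those coordinates to $h^*$, rescaled to $[0,1]$. Use the learner in (2) as the seed, with an LMO that is exact for $D$.

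If the bracket in (1) vanishes at $a$, then $a$ is zero on the added coordinates and the positive classifier $\bar h$ minimizes $\langle a,C[h]\rangle$. Independence of the chosen constraints then forces $a=0$. Hence $r_D>0$, and Assumption 1 holds for small enough $r$ and $\gamma$. Theorem 2 gives learners that are exact for the subsystem and whose mean classifiers converge to $h^*$. By the claim, they are exact for the whole system. ∎
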